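\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Even moments of the orthogonal group]{A uniform product estimate for the even moments of the orthogonal group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the integrals $I(a)=\int_{O_n}\prod u_{ij}^{a_{ij}}\,du$ with even exponents, uniformly in the dimension, the degree and the shape of $a$. Let $R_i,C_j$ be the row and column sums of $a$, let $\Delta$ be the largest of them, and let $2k$ be the degree. We prove that $I(a)$ equals the corresponding moment of independent centered Gaussian variables of variances $1/(n+R_i+C_j)$, up to a factor $\exp(O(k\min(1,\Delta/n)))$, with an absolute implied constant. No formula depending only on $n$, on the row and column sums and on the multiset of exponents has a uniformly smaller order of error. We also give a spherical model for the even moments, with the same accuracy, and we show that when odd exponents are allowed, $I(a)$ can vanish although all the $R_i,C_j$ are even.
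\end{abstract}

\maketitle

\section*{Introduction}

The joint moments of the entries of a random orthogonal matrix are the following integrals, indexed by the matrices $a\in M_n(\mathbb N)$:
$$I(a)=\int_{O_n}\prod_{ij}u_{ij}^{a_{ij}}\,du.$$
We are mainly concerned with the case where $a$ is \emph{even}, meaning that all its entries are even. We write $2k=\Sigma a_{ij}$ and, following \cite{bsc}, $m!!=(m-1)(m-3)\ldots1$ for $m$ even.

Two situations are classical. If $a$ has a single nonzero row, the integral is over a sphere, and it is a product of factorials. If $a$ is fixed and $n\to\infty$, the entries become independent Gaussian variables \cite{wei}, \cite{csn}, so that for $a$ even we have
$$I(a)\sim n^{-k}\prod_{ij}a_{ij}!!.$$

Banica, Collins and Schlenker \cite{int} computed the two-row integrals, as alternating sums. They singled out two regimes as being relevant for applications: $k$ fixed with $n\to\infty$, and, in connection with Hadamard matrices \cite{omx}, $n$ fixed with $k\to\infty$. Banica and Schlenker \cite{bsc} then asked for the best ``normalization'' of $I(a)$, that is, for the right product of factorials to be factored out. They solved an algebraic form of this problem for two rows, and found that both the product formulae and the underlying symmetry break down on diagonal $3\times3$ matrices. They also asked for models of the entries of $u$ by variables on a sphere.

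Here we consider the analytic form of the normalization problem: is there an explicit product which gives the size of $I(a)$, for every shape, degree and dimension? For even matrices the answer is yes. Let $R_i,C_j$ be the row and column sums of $a$, let $\Delta$ be the largest of these sums, and set
$$\Gamma(a)=\prod_{ij}\frac{a_{ij}!!}{(n+R_i+C_j)^{a_{ij}/2}}.$$
We prove the following.
\begin{enumerate}
\item There is an absolute constant $K$ such that, for any $n$ and any even $a$,
$$\left|\log\frac{I(a)}{\Gamma(a)}\right|\leq Kk\min\left(1,\frac{\Delta}{n}\right).$$

\item The order of this uniform error cannot be lowered by replacing $\Gamma$ with another function of $n$, of the row and column sums, and of the multiset of entries of $a$.

\item The even moments of $u$ agree, with the same accuracy, with those of an explicit matrix of algebraic functions on the sphere $S^{n^2-1}$.

\item Evenness is needed for a lower bound. For any $n\equiv3\pmod4$ there is a matrix with even row and column sums such that $I(a)=0$. At fixed $n$, this answers negatively a question raised in \cite{owg} and in \cite[Section 1]{bsc}.
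\end{enumerate}

The main result is (1). It determines $I(a)^{1/k}$ up to an absolute constant in all regimes, including the two mentioned above. It also shows that the Gaussian formula gives $I(a)^{1/k}$ up to a factor $1+o(1)$ whenever $\Delta=o(n)$, a condition which allows any degree $o(n^2)$, and gives $I(a)$ itself up to such a factor whenever $k\Delta=o(n)$.

The earlier uniform results known to us for general shapes concern degrees at most proportional to $n$. The Weingarten estimates of Collins and Matsumoto \cite{cma}, and the Gaussian comparison of Bordenave and Collins \cite{bco}, require $k$ to be bounded by a fractional power of $n$. Ellis, Kindler, Lifshitz and Minzer \cite{ekl} use a Gaussian coupling to prove hypercontractive inequalities in degree at most $cn$. A $p\times q$ corner is Gaussian in total variation when $pq=o(n)$, see \cite{ste}, but this does not control high moments. As for $k\to\infty$, the closest result is Lust-Piquard's theorem \cite{lpi}, by which a matrix with rows and columns of bounded length is dominated entrywise, in absolute value, by a matrix of bounded operator norm. Theorem 4.4 below is an integral counterpart of it.

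We use the Weingarten formula only in bounded degree. The upper bound comes from an exact identity of order four, whose most complicated term is a sum of squares, up to small errors. The general idea of combining integration by parts with positivity is that of the matrix ``bootstrap'' \cite{akr}. The lower bound comes from Jensen's inequality, after a change of variables which approximately exchanges prescribed entries of $u$ with independent variables. This change of variables is built from the M\"obius transformations of $O_n$, a tool going back to Hua; see Neretin \cite{ner}.

Section 1 collects the background. The upper bounds are proved in Sections 2-3, and the lower bounds in Sections 4-6. Section 7 contains the results (1), (2), (4), and Section 8 the result (3). We end with some questions in Section 9.

\section{Group integrals}

Rectangular matrices of exponents are completed with zeros. A \emph{line} is a row or a column, and a \emph{cell} is a pair $e=(i,j)$.

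\begin{definition}
For a nonzero $a\in M_n(\mathbb N)$ we set $u^a=\prod_eu_e^{a_e}$ and $I(a)=\int u^a\,du$, where $du$ is the Haar probability measure of $O_n$. With $k,R_i,C_j,\Delta$ as above, we put
$$\theta=\Delta/n.$$
For $a$ even we also write $a!!=\prod_ea_e!!$, with $0!!=1$.
\end{definition}

For $a$ even we have $\theta\geq2/n$ and $k\leq n\Delta/2$. We will often use the bounds
\begin{equation}\label{stirling}
(m/3)^{m/2}\leq m!!\leq m^{m/2}\qquad(m\text{ even}).
\end{equation}
The letters $K,c$ denote positive absolute constants, which may change from line to line, and $x\lesssim y$ means $x\leq Ky$. All matrices are real, $X^*$ is the transpose, $E_e$ are the matrix units, and $\varepsilon_i$ are the basis vectors. We write $\langle X,Y\rangle=\tr(X^*Y)$ and $\|X\|^2=\langle X,X\rangle$. The Schatten norms are denoted $\|X\|_r$, so that $\|X\|_\infty$ is the operator norm.

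We first recall a result of Collins and \'Sniady \cite{csn}.

\begin{theorem}
Monomials of odd degree have integral $0$, and for $n\geq m$ we have
$$\int u_{i_1j_1}\ldots u_{i_{2m}j_{2m}}\,du=\sum_{\pi,\pi'}\delta_\pi(i)\delta_{\pi'}(j)W_{mn}(\pi,\pi').$$
Here $\pi,\pi'$ are pairings of $2m$ points, $\delta_\pi(i)$ is the indicator that paired indices are equal, and $W_{mn}$ is the inverse of the matrix $(n^{|\pi\vee\pi'|})$. Moreover, with $K_m$ depending only on $m$,
$$|W_{mn}(\pi,\pi')|\leq K_m\,n^{|\pi\vee\pi'|-2m}.$$
\end{theorem}

Each line of $u$ is uniform on $S^{n-1}$, which gives the following standard formulae.

\begin{proposition}
If $a$ is even and supported on one line, then
$$I(a)=\frac{a!!}{n(n+2)\ldots(n+2k-2)}.$$
The sum of the squares of $s$ entries of a line has $m$-th moment $\prod_{r=0}^{m-1}\frac{s+2r}{n+2r}$.
\end{proposition}

\begin{proposition}
For $n\geq3$, any polynomial $\phi$ on $M_n(\mathbb R)$ of degree less than $n/2$ satisfies
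$$\int\Big(\phi-\int\phi\Big)^4du\lesssim\frac1{n^2}\int\|\nabla\phi\|^4\,du.$$
\end{proposition}

\begin{proof}
Each component of $O_n$ satisfies the Poincar\'e inequality ${\rm Var}(\phi)\lesssim n^{-1}\int\|\nabla\phi\|^2$, see \cite[Chapter 5]{mec}. A monomial of degree less than $n$ misses some row. By changing the sign of that row, we see that it has the same mean on both components. So the inequality holds on $O_n$ in degree less than $n$. We may assume $\int\phi=0$, and applying it to $\phi,\phi^2$ gives
$$\int\phi^4\lesssim\Big(\frac1n\int\|\nabla\phi\|^2\Big)^2+\frac1n\int\phi^2\|\nabla\phi\|^2.$$
The result follows by Cauchy-Schwarz.
\end{proof}

Let $J_{jl}=E_{jl}-E_{lj}$, and let $L_{jl}$ be the derivative along the vector field $u\mapsto uJ_{jl}$. By invariance we have $\int L_{jl}\phi=0$. For any matrices $M,M'$ we also have
\begin{equation}\label{rule}
\sum_{j,l}(MJ_{jl}M')_{jl}=\tr(M)\tr(M')-\tr(MM'^*).
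\end{equation}

\begin{proposition}
For $X\in M_n(\mathbb R)$, the vector field $V_X(u)=X-uX^*u$ is tangent to $O_n$, and has divergence $-(n-1)\langle X,u\rangle$. That is, for $\phi$ smooth,
$$\int V_X\phi\,du=(n-1)\int\langle X,u\rangle\phi\,du.$$
\end{proposition}

\begin{proof}
With $N=X^*u$ we have $V_X=-\sum N_{jl}L_{jl}$. By \eqref{rule}, $\sum L_{jl}N_{jl}=(n-1)\tr N$, and it remains to integrate by parts.
\end{proof}

We write $V_e$ for $V_{E_e}$. Thus, for $e=(i,j)$, we have $V_eu_{hl}=\delta_{ih}\delta_{jl}-u_{il}u_{hj}$.

\section{The quartic formula}

Let $\partial_e$ be the partial derivatives on $M_n(\mathbb R)$, and let $\nabla^2=\sum\partial_e^2$.

\begin{definition}
We set $Y_e=E_e^*u-u^*E_e$ and, for a polynomial $f$,
$$Qf=\sum_{e_1,e_2,e_3,e_4}\tr(Y_{e_1}Y_{e_2}Y_{e_3}Y_{e_4})\,\partial_{e_1}\partial_{e_2}\partial_{e_3}\partial_{e_4}f.$$
\end{definition}

\begin{proposition}
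Any homogeneous polynomial $f$ of degree $2k$ satisfies the ``quartic formula''
$$\int Qf=2(n-1)\left((n-2)\int\nabla^2f-2k\big((n-1)^2+5-6k\big)\int f\right).$$
\end{proposition}

\begin{proof}
Fix $B\in M_n(\mathbb R)$, and put $N=B^*u$, $D=N-N^*$, $\tau=\tr N$. We write $[\phi]=\int\phi\exp(\tau)\,du$. We have $L_{jl}N=NJ_{jl}$ and $L_{jl}\tau=-D_{jl}$, so any matrix-valued polynomial $U$ satisfies
$$[\langle D,U\rangle]=\Big[\sum_{j,l}L_{jl}U_{jl}\Big].$$
Let $\beta=\langle D,N^2\rangle$. By expanding, we find $\tr(ND^2)=\tr(N^*D^2)=-\beta$, and
$$\langle D,N\rangle=\tfrac12\|D\|^2=\|B\|^2-\tr N^2.$$
According to \eqref{rule}, the choices $U=N$, $U=N^2$, $U=\tau N$ give
\begin{align*}
[\tfrac12\|D\|^2]&=(n-1)[\tau],\\
[\beta]&=[\tau^2-\|B\|^2+(n-1)\tr N^2],\\
[\tfrac12\tau\|D\|^2]&=[(n-1)\tau^2-\tfrac12\|D\|^2].
\end{align*}
Now take $U=D^3$. Since $L_{jl}D=NJ_{jl}+J_{jl}N^*$, we must apply \eqref{rule} to six pairs $(M,M')$. The pairs $(N,D^2)$, $(D^2,N^*)$ each give $\beta-\tau\|D\|^2$. The pairs $(DN,D)$, $(D,N^*D)$ each give $-\beta$. The pairs $(1,N^*D^2)$, $(D^2N,1)$ each give $-(n-1)\beta$. As $\langle D,D^3\rangle=-\tr D^4$, we obtain
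\begin{align*}
[\tr D^4]&=[2\tau\|D\|^2+2(n-1)\beta]\\
&=2(n-1)\big[(n-2)\|B\|^2+3\tau^2-((n-1)^2+2)\tau\big].
\end{align*}
We have $D=\sum B_eY_e$, so the part of degree $2k$ in $B$ of this identity is the desired formula for $f=\langle B,u\rangle^{2k}/(2k)!$. These powers span the homogeneous polynomials of degree $2k$.
\end{proof}

A lower bound for $\int Qf$ will therefore bound $\int f$ in terms of integrals of smaller degree. For an even matrix $a$, we write
$$f=u^a=\prod_{t=1}^kx_t^2,\qquad f_t=f/x_t^2,\qquad f_{ts}=f/(x_t^2x_s^2)\quad(t\neq s).$$
Here $x_t=u_{e_t}$, and each cell $e$ occurs $a_e/2$ times in the list $e_1,\ldots,e_k$. We abbreviate $Y_t=Y_{e_t}$ and $V_t=V_{e_t}$. If $e_t=(i,j)$, $e_s=(h,l)$, and $u_i=u^*\varepsilon_i$, then on $O_n$ we have $Y_t=\varepsilon_ju_i^*-u_i\varepsilon_j^*$ and
$$Y_tY_s=u_{il}\,\varepsilon_ju_h^*+u_{hj}\,u_i\varepsilon_l^*-\delta_{ih}\,\varepsilon_j\varepsilon_l^*-\delta_{jl}\,u_iu_h^*.$$
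It follows that
\begin{equation}\label{YY}
\tr(Y_tY_s)=-2V_tx_s,\qquad\|Y_tY_s\|^2\leq4(u_{il}^2+u_{hj}^2+\delta_{ih}+\delta_{jl}).
\end{equation}

\begin{proposition}
For $f=u^a$ with $a$ even, the following holds on $O_n$:
$$Qf\geq-8\sum_t\frac{(V_tf_t)^2}{f_t}-8\sum_{t\neq s}\|Y_tY_s\|^2f_{ts}.$$
\end{proposition}

\begin{proof}
Both sides are polynomials, because $f_t$ is a square. So we may assume that no $x_t$ vanishes, and set $A_t=2Y_t/x_t$. By the chain rule, $Qf/f$ is a weighted sum of the traces $\tr(A_{t_1}A_{t_2}A_{t_3}A_{t_4})$. The weight is $1$ if the indices are distinct, $1/2$ if there is exactly one equal pair, $1/4$ if there are two distinct equal pairs, and $0$ if some index occurs at least three times. With all sums taken over distinct indices, put
$$\Sigma_0=\sum\tr(A_tA_sA_rA_q),\quad\Sigma_1=\sum\tr(A_t^2A_sA_r),\quad\Sigma_1'=\sum\tr(A_tA_sA_tA_r),$$
$$\Sigma_2=\sum\tr(A_t^2A_s^2),\qquad\Sigma_2'=\sum\tr(A_tA_sA_tA_s).$$
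The matrix $G=\sum_{t\neq s}A_tA_s$ is symmetric, and we have
\begin{align*}
Qf/f&=\Sigma_0+2\Sigma_1+\Sigma_1'+\tfrac12\Sigma_2+\tfrac14\Sigma_2',\\
\|G\|^2&=\Sigma_0+2\Sigma_1+2\Sigma_1'+\Sigma_2+\Sigma_2'.
\end{align*}
Therefore
$$Qf/f=\|G\|^2+\tfrac14\Sigma_2'-(\Sigma_1'+\Sigma_2')-\tfrac12\Sigma_2.$$
For any antisymmetric $A$, the formula for $Y_t$ gives $Y_tAY_t=\frac12\tr(Y_tA)Y_t$. Hence $\Sigma_2'\geq0$ and, by \eqref{YY},
$$\Sigma_1'+\Sigma_2'=\frac12\sum_t\Big(\sum_{s\neq t}\tr(A_tA_s)\Big)^2=8\sum_t\frac{(V_tf_t)^2}{x_t^2f_t^2}.$$
Since $\Sigma_2=\sum_{t\neq s}\|A_tA_s\|^2$, we get the result by discarding $\|G\|^2+\frac14\Sigma_2'$.
\end{proof}

\begin{lemma}
With the same notation, for any $t$ we have
$$\int\frac{(V_tf_t)^2}{f_t}\leq n(n+1)\int f+2\Delta\int f_t+\sum_{s\neq t}\int\|Y_tY_s\|^2f_{ts}.$$
\end{lemma}

\begin{proof}
Direct differentiation gives $V_t^2x_s=-2x_tV_tx_s-\iota_sx_s$, where $\iota_s=1$ if $e_s,e_t$ are distinct cells on a common line, and $\iota_s=0$ otherwise. By computing $V_t^2\log f_t$ we obtain
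$$\frac{(V_tf_t)^2}{f_t}=V_t^2f_t+2x_tV_tf_t+2f_t\sum_{s\neq t}\iota_s+2\sum_{s\neq t}(V_tx_s)^2f_{ts}.$$
Proposition 1.5 gives $\int V_t^2f_t=(n-1)\int x_tV_tf_t$, and also
$$\int x_tV_tf_t=\int(nx_t^2-1)f_t\leq n\int f.$$
Finally $\sum\iota_s\leq\Delta$, and $2(V_tx_s)^2=\frac12(\tr Y_tY_s)^2\leq\|Y_tY_s\|^2$, because $Y_tY_s$ has rank at most $2$.
\end{proof}

\section{Upper bounds}

\begin{theorem}
There is an absolute constant $\theta_0\in(0,1)$ such that, for any even $a$ with $\theta\leq\theta_0$,
$$I(a)\leq a!!\,n^{-k}(1+K\theta)^k.$$
\end{theorem}

\begin{proof}
Fix $n$ and $\Delta$. Let $M_k$ be the maximum of $n^kI(a)/a!!$ over the even matrices of total sum $2k$ whose line sums are at most $\Delta$. We have $M_0=M_1=1$. For $k\geq2$, choose $a$ attaining the maximum, and put $f=u^a$ and $\Lambda(\phi)=(n^k/a!!)\int\phi$. Then $\Lambda(f)=M_k$, and since $m!!=(m-1)(m-2)!!$ we have
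$$\Lambda(\nabla^2f)\leq2knM_{k-1},\qquad\Lambda(f_t)\leq nM_{k-1},\qquad\Lambda(f_{ts})\leq n^2M_{k-2}.$$
If $e_t=(i,j)$ and $e_s=(h,l)$, the line sums of the monomial $u_{il}^2f_{ts}$ do not exceed those of $f$. Therefore
$$\Lambda(u_{il}^2f_{ts})\leq(a_{il}+1)nM_{k-1}.$$
The sum over $t,s$ of the numbers $a_{il}+1$ is at most
$$\frac14\sum_{i,l}R_iC_l(a_{il}+1)\leq\frac{k\Delta^2}2+k^2\leq kn\Delta,$$
and the sum of the numbers $\delta_{ih}+\delta_{jl}$ is at most $k\Delta$. With $M=\max(M_{k-1},M_{k-2})$, it follows from \eqref{YY} that
$$\sum_{t\neq s}\Lambda(\|Y_tY_s\|^2f_{ts})\leq12kn^2\Delta M.$$
By combining Propositions 2.2 and 2.3 with Lemma 2.4, we now get
\begin{multline*}
4k(n-1)\big((n-1)^2+5-6k\big)M_k\\
\leq4kn(n-1)(n-2)M+8kn(n+1)M_k+16kn\Delta M+192kn^2\Delta M.
\end{multline*}
We divide by $4kn^3$, and we use $1/n\leq\theta$ and $k/n^2\leq\theta$. This gives $(1-K\theta)M_k\leq(1+K\theta)M$. For $\theta$ small enough, the result follows by induction on $k$.
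\end{proof}

For a general even $a$, call a line \emph{heavy} if its sum exceeds $\theta_0n$. We write $a=a'+a''$, where $a''$ consists of the entries lying on at least one heavy line.

\begin{lemma}
If $a$ is even, and all the lines of $x\in M_n(\mathbb R)$ have squared length at most $2$, then
$$x^{a''}\prod_e\frac{a_e'!!}{n^{a_e'/2}}\leq K^k\,\Gamma(a).$$
\end{lemma}

\begin{proof}
For a cell $e=(i,j)$, let $\lambda_e$ be the sum of those of the two numbers $R_i,C_j$ which exceed $\theta_0n$. From $\log y\leq y$ we get
$$\sum_{a_e''\neq0}a_e\log\frac{\lambda_ex_e^2}{a_e}\leq\sum_e\lambda_ex_e^2\leq8k.$$
Thus $x^{a''}\leq K^k\prod(a_e/\lambda_e)^{a_e/2}$, the product being over the support of $a''$. On that support we have $n+R_i+C_j\lesssim\lambda_e$, and on the support of $a'$ we have $n+R_i+C_j\leq3n$. We conclude by \eqref{stirling}.
\end{proof}

\begin{theorem}
For any $n$ and any even $a$ we have $I(a)\leq K^k\,\Gamma(a)$.
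\end{theorem}

\begin{proof}
We have $I(a)\leq I(a')\max_uu^{a''}$. Apply Theorem 3.1 to $a'$, and then Lemma 3.2.
\end{proof}

\section{The M\"obius flow}

For a lower bound we must keep many entries of $u$ away from $0$ at the same time. We do this with the flow of $V_X$, which consists of M\"obius transformations, after truncating $X$.

Fix a smooth odd function $\chi$ with $0\leq\chi'\leq1$, $|\chi|\leq1/100$, and $\chi(\lambda)=\lambda$ for $|\lambda|\leq1/200$. Let $\chi(X)$ be obtained by applying $\chi$ to the singular values of $X$. Equivalently, it is the upper right block of $\chi(\hat X)$, where $\hat X=\left(\begin{smallmatrix}0&X\\ X^*&0\end{smallmatrix}\right)$.

\begin{definition}
Given $X\in M_n(\mathbb R)$ and $u\in O_n$, we put $Z=\chi(X)$, we let $u_t\in O_n$ be the solution of
$$\dot u_t=Z-u_tZ^*u_t,\qquad u_0=u,$$
and we set $F(X,u)=u_1$.
\end{definition}

We have $\|u_t-u\|_r\leq2\|Z\|_r$ for $t\in[0,1]$. By Proposition 1.5 and Liouville's formula for the Jacobian of a flow,
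\begin{equation}\label{jac}
\int\phi(v)\,dv=\int\phi(F(X,u))\exp\Big(-(n-1)\int_0^1\langle Z,u_t\rangle\,dt\Big)du.
\end{equation}
From now on we set $\eta=10^{-5}$.

\begin{lemma}
Assume that the row and the column of $X$ through $e$ have length at most $\eta$.
\begin{enumerate}
\item If $|u_e|>1/4$, then $|F(X,u)_e|\geq1/5$.
\item If $|u_e|\leq1/4$, then $\partial F(X,u)_e/\partial X_e\geq1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|u_t-u\|_\infty\leq1/50$, which gives (1). For (2), let $H=\partial Z/\partial X_e$. Since $0\leq1-\chi'(\lambda)\leq200|\lambda|$, the divided difference of ${\rm id}-\chi$ at $\lambda,\mu$ is bounded by $200\sqrt{\lambda^2+\mu^2}$. In an eigenbasis of $\hat X$, the derivative of a matrix function is the entrywise multiplication by its divided differences \cite[Theorem V.3.3]{bha}. Hence
$$2\|H-E_e\|^2\leq200^2\big(\|\hat X\hat E_e\|^2+\|\hat E_e\hat X\|^2\big)\leq200^2\cdot4\eta^2,$$
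and so $\|H-E_e\|\leq1/100$. Now $\omega_t=\partial u_t/\partial X_e$ satisfies $\omega_0=0$ and
$$\dot\omega_t=H-u_tH^*u_t-\omega_tZ^*u_t-u_tZ^*\omega_t.$$
Gronwall's lemma gives $\|\omega_t\|\leq5$ on $[0,1]$. Therefore
$$(\dot\omega_t)_e\geq1-(u_t)_e^2-\frac2{100}-\frac{10}{100}\geq\frac12,$$
and it remains to integrate over $t$.
\end{proof}

\begin{lemma}
For $t\in[0,1]$ we have $u_t=u+tX+P_t+\rho_t$, where
$$P_t=-t\,uX^*u-\frac{t^2}2(XX^*u+uX^*X)+t^2\,uX^*uX^*u,$$
and $\|\rho_t\|\lesssim\|X\|_6^3$. Also, $\|Z-X\|_1\lesssim\|X\|_4^4$.
\end{lemma}

\begin{proof}
With $Z$ in place of $X$, this is the Taylor expansion of order two. The third derivative of $u_t$ is a sum of boundedly many products, each having three factors $Z$ or $Z^*$, the other factors being orthogonal. By H\"older's inequality, the remainder has norm $\lesssim\|Z\|_6^3\leq\|X\|_6^3$.

For $\lambda\geq0$ and $r=2,3,4$ we have $0\leq\lambda-\chi(\lambda)\lesssim\lambda^r$. This gives the last assertion. It also shows that replacing $Z$ by $X$ changes the linear terms by $\lesssim\|X-Z\|\lesssim\|X\|_6^3$, and the quadratic terms by $\lesssim\|X-Z\|_3\|X\|_6\lesssim\|X\|_6^3$.
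\end{proof}

We will use twice the fact that a real random variable $y$ with density at most $B$ satisfies
\begin{equation}\label{small}
\E\log^+\frac{\epsilon}{|y|}\leq2B\epsilon\qquad(\epsilon>0).
\end{equation}

\begin{theorem}
For any $n$ and any $a\in M_n(\mathbb N)$, even or not, we have
$$\int|u^a|\,du\geq c^k\prod_{ij}\left(\frac{a_{ij}}{n+R_i+C_j}\right)^{a_{ij}/2}.$$
\end{theorem}

\begin{proof}
Let $s_{ij}=\sqrt{a_{ij}/(n+R_i+C_j)}$ and $X_e=\eta s_e\zeta_e$, where the $\zeta_e$ are uniform on $[-1,1]$, independent of each other and of $u$. All the lines of $X$ have length at most $\eta$, and $\|X\|^2\leq2k/n$. We average \eqref{jac} over $X$, and we apply Jensen's inequality:
$$\log\int|v^a|\,dv\geq\sum_ea_e\,\E\log|F(X,u)_e|-(n-1)\int_0^1\E\langle Z,u_t\rangle\,dt.$$
Since $\E\langle Z,u\rangle=0$, we have $\E\langle Z,u_t\rangle\leq2\E\|Z\|^2\leq4k/n$. Now let $a_e\neq0$, and condition on everything except $\zeta_e$. By Lemma 4.2, the variable $F(X,u)_e/s_e$ either has modulus at least $1/5$, or has density at most $1/\eta$. By \eqref{small} we get $\E\log|F(X,u)_e|\geq\log s_e-K$, and the result follows.
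\end{proof}

\section{Diagram estimates}

Theorem 4.4 loses a factor $c^k$, which is too much when $\theta$ is small. To do better we need some moment bounds. In this section and the next one, $a$ is even and $\theta$ is below a sufficiently small absolute constant. In particular $n\geq2/\theta$ is large.

Let $S$ be the support of $a$, and let $u_S$ be obtained from $u$ by replacing the entries outside $S$ by $0$. We put $\sigma_e=\sqrt{a_e/n}$. The matrix $(\sigma_e^2)$ has total sum $2k/n$, line sums at most $\theta$, and entries at least $1/n$ on $S$.

Let $p$ be a random matrix independent of $u$, with independent symmetric entries satisfying $\E p_e^{16}\lesssim\sigma_e^{16}$. In particular, $p$ is supported on $S$.

\begin{definition}
A diagram is a connected bipartite multigraph, with row vertices and column vertices, whose edges are labelled by $u$, $u_S$ or $p$. The edges labelled by $u_S$ or $p$ are called marked. Its value is obtained by assigning an index in $\{1,\ldots,n\}$ to each vertex, multiplying the matrix entries given by the edges, and summing over the indices which have not been frozen.
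\end{definition}

We will use only finitely many diagrams, so the dependence of the constants on the diagram is harmless.

\begin{lemma}
Consider a diagram with $d\leq16$ marked edges.
\begin{enumerate}
\item If one vertex is frozen, its expected value is $O(\theta^{\lceil d/2\rceil})$.
\item If both ends of one marked edge are frozen, at the cell $e$, its expected value is $O(\sigma_e^2\theta^{\lceil d/2\rceil-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By independence and symmetry, $|\E p_{e_1}\ldots p_{e_r}|$ is bounded by a constant times the sum, over the pairings of $\{1,\ldots,r\}$, of the products $\prod_{\{s,t\}}\delta_{e_se_t}\sigma_{e_s}^2$. We may assume that the number of edges labelled $u$ or $u_S$ is even, say $2m$, and we apply Theorem 1.2 to them.

Fix one term of each expansion. Its Kronecker symbols identify some vertices, and we merge each pair of $p$-edges into a single marked edge, of weight $\sigma^2$. In the resulting connected graph, the other $2m$ edges form $|\pi\vee\pi'|$ edge-disjoint closed trails, each having at least two edges. We delete one edge from each trail: an unmarked edge if there is one, and otherwise a marked edge other than the frozen one. When a marked edge is deleted, we drop the condition that its cell lies in $S$. The graph stays connected, and at least $\lceil d/2\rceil$ marked edges survive.

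Exactly $2m-|\pi\vee\pi'|$ edges labelled $u$ or $u_S$ are left, so the bound on $W_{mn}(\pi,\pi')$ provides a factor $1/n$ for each of them. Every unmarked edge now has weight $1/n$, and every marked edge has weight at most $\sigma^2$. The line sums and the entries of these weight matrices are at most $1$ and $\theta$, respectively.

Choose a spanning tree, containing the frozen edge in case (2). Bound each edge outside the tree by its largest weight, and then sum over the free indices, starting from the leaves. Each unmarked edge contributes at most $1$. Each marked edge contributes at most $\theta$, except for the frozen one, which contributes at most $\sigma_e^2$.
\end{proof}

\begin{proposition}
Let $X=p-u_S$, let $e\in S$, and let $w$ be one of the four words $uX^*u$, $XX^*u$, $uX^*X$, $uX^*uX^*u$. Then:
\begin{enumerate}
\item $\E\|X\|_{2r}^{2r}\lesssim\theta^{r-1}k/n$, for $r=1,2,3$.
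\item $\int w_e\,du=\kappa p_e$, where $\kappa$ does not depend on $p$, and $|\kappa|\lesssim\theta$.
\item $|\E p_ew_e|+|\E u_ew_e|\lesssim\theta\sigma_e^2$.
\item $\E w_e^4\lesssim\theta^2\sigma_e^4$.
\end{enumerate}
\end{proposition}

\begin{proof}
We write $e=(i,j)$, and we expand each letter $X$ as $p-u_S$.

(1) The trace of $(XX^*)^r$ is a signed sum of values of cycles with $2r$ marked edges. Apply Lemma 5.2 (2), and sum over the frozen cell.

(2) The word $w$ is homogeneous of odd degree in $(u,p)$, and has degree at most $2$ in $p$. So $\int w_e\,du$ is linear in $p$. If we change the sign of the same line in $u$ and in $p$, the corresponding line of $w$ changes sign, and the other entries are unchanged. Hence only $p_e$ can have a nonzero coefficient. For the first word this coefficient is $1/n$. For the other words, $p_ew_e$ is a signed sum of values of cycles with three marked edges. Lemma 5.2 (2), applied with independent uniform signs $p_{hl}=\pm\sigma_{hl}$, gives $|\kappa|\lesssim\theta$.

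(3) The first term is covered by (2). For the last three words, the second term is covered by Lemma 5.2 (2), with the edge $u_e$ labelled $u_S$. For the first word we have
$$\E u_ew_e=-\sum_{(h,l)\in S}\int u_{ij}u_{il}u_{hl}u_{hj}\,du.$$
By Theorem 1.2, the at most $\Delta$ terms with $h=i$ or $l=j$ are $O(n^{-2})$, and the at most $n\Delta$ other terms are $O(n^{-3})$. The sum is thus $O(\theta/n)$.

(4) We claim that the gradient with respect to $u$ satisfies $\E\|\nabla w_e\|^4\lesssim\theta^2$. It has one term for each letter $\ell$ of $w$. If $w=w'\ell w''$, this term has norm at most $|\alpha||\beta|$, where $\alpha=w'^*\varepsilon_i$ and $\beta=w''\varepsilon_j$. Let $d',d''$ count the letters $X,X^*$ in $w',w''$. The quantity $|\alpha|^8$ is described by four closed walks glued at the frozen vertex $i$, so Lemma 5.2 (1) gives $\E|\alpha|^8\lesssim\theta^{4d'}$. The same applies to $\beta$, and therefore
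$$\E|\alpha|^4|\beta|^4\lesssim\theta^{2(d'+d'')}.$$
This is enough, except for the middle letter of $uX^*u$. For that letter only the entries in $S$ are differentiated, and the squared norm of the term is $\sum_{(h,l)\in S}u_{il}^2u_{hj}^2$. By H\"older's inequality and Proposition 1.3, this sum has $L^2$ norm $\lesssim|S|/n^2\leq\theta$. The claim is proved.

Now Proposition 1.4, applied at fixed $p$, gives together with (2)
$$\E w_e^4\lesssim\theta^2n^{-2}+\theta^4\sigma_e^4\lesssim\theta^2\sigma_e^4,$$
as required.
\end{proof}

\section{The exchange argument}

With $X=p-u_S$, the matrix $v=F(X,u)$ satisfies $v_S\approx p$ and $v_S-X\approx u_S$. Thus the map $(u,p)\mapsto(v,v_S-X)$ approximately exchanges $u_S$ and $p$. Like the familiar factorization of a plane rotation, it is a product of three shears. It is therefore a bijection, and its Jacobian is the one in \eqref{jac}.

We first choose the law of $p$. Let $\mu_b$ be the probability density on $\mathbb R$ proportional to $|y|^b\exp(-by^2/2)$.

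\begin{lemma}
For $\theta$ small enough and any $m\geq2$, there is a symmetric probability density $\nu_m$, supported on $J=\{\theta^{1/3}\leq|y|\leq\theta^{-1/3}\}$, such that
$$\nu_m\lesssim\theta^{-1/2},\qquad\int(y^{-2}+y^{16})\nu_m\lesssim1,\qquad\int\nu_m\log\frac{\nu_m}{\mu_m}\lesssim m\theta.$$
\end{lemma}

\begin{proof}
Let $\psi(y)=(y^2-1)/2-\log|y|\geq0$ and $z(b)=\int\exp(-b\psi)$, so that $\mu_b=\exp(-b\psi)/z(b)$. The function $z$ is decreasing, and by Stirling's formula it is of order $b^{-1/2}$ for $b\geq1$. Take $b=\min(m,1/\theta)\geq2$, and let $\nu_m$ be $\mu_b$ conditioned on $J$.

We have $\mu_b\lesssim\sqrt b$ everywhere. Outside the set $1/2\leq|y|\leq2$ we have $\psi\geq c$, and so
$$\mu_b(y)\lesssim\sqrt b\,\exp(-c(b-2))\exp(-2\psi(y))\lesssim y^2\exp(-y^2).$$
This gives $\mu_b(J)\geq1-K\theta$, and the first two assertions. Next, $\psi\leq(2/b)\exp(b\psi/2)$ gives $\int\psi\mu_b\lesssim1/b$. Therefore
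$$\int\nu_m\log\frac{\nu_m}{\mu_m}=(m-b)\int\psi\nu_m+\log\frac{z(m)}{z(b)}-\log\mu_b(J)\lesssim\frac{m-b}b+\theta,$$
and the right side is $\lesssim m\theta$.
\end{proof}

\begin{theorem}
There is an absolute constant $\theta_1>0$ such that, for any even $a$ with $\theta\leq\theta_1$,
$$I(a)\geq a!!\,n^{-k}\exp(-K\theta k).$$
\end{theorem}

\begin{proof}
\emph{Step 1: change of variables.} Let $\gamma$ be the centered Gaussian density on $\mathbb R^S$ with independent coordinates of variance $1/(n-1)$. We start from
$$I(a)=\int_{\mathbb R^S}\int_{O_n}v^a\gamma(v_S-X)\,dv\,dX.$$
We substitute $v=F(X,u)$ at fixed $X$, by \eqref{jac}, and then $X=p-u_S$ at fixed $u$. With the notation of Lemma 4.3, put $\delta=(P_1+\rho_1)_S$. Then $v_S=p+\delta$ and $v_S-X=u_S+\delta$, and we have
$$\frac12\|u_S+\delta\|^2+\int_0^1\langle Z,u_t\rangle\,dt=\frac12\|p\|^2+T,$$
where
$$T=\langle u_S,\delta\rangle+\frac12\|\delta\|^2+\int_0^1\big(\langle X,P_t+\rho_t\rangle+\langle Z-X,u_t\rangle\big)dt.$$
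With $z_e=\delta_e/p_e$, we obtain the exact formula
\begin{equation}\label{exchange}
I(a)=\iint p^a\gamma(p)\prod_{e\in S}|1+z_e|^{a_e}\exp(-(n-1)T)\,du\,dp.
\end{equation}

\emph{Step 2: Jensen's inequality.} Write $p_e=\sigma_ey_e$. By comparing $\gamma$ with the Gaussian density of variance $1/n$, we get
$$p^a\gamma(p)\,dp\geq(1-1/n)^{|S|/2}\,a!!\,n^{-k}\prod_{e\in S}\mu_{a_e}(y_e)\,dy_e.$$
From now on the $y_e$ are independent, with densities $\nu_{a_e}$, and independent of the Haar matrix $u$. In particular Proposition 5.3 applies, and $1/n\leq|p_e|\leq1$ on $S$.

Let $\Omega$ be the event that all the lines of $u_S$ have length at most $\eta/2$. By Proposition 1.3, the squared length of such a line has $m$-th moment at most $(\theta+2m/n)^m$. For $m=\lfloor\eta^2n/40\rfloor$ and $\theta\leq\eta^2/20$, Markov's inequality gives $\mathbb P(\Omega^c)\leq2n\,2^{-m}$.

Let $\E_\Omega$ be the expectation conditioned on $\Omega$. Since $n$ is large, we have $\E_\Omega\leq2\E$ on nonnegative variables. On variables bounded by a fixed power of $n$ we have $\E_\Omega=\E+O(1/n)$. Note also that $1/n\leq\theta k$ and $|S|\leq k$. We restrict \eqref{exchange} to $u\in\Omega$ and $y\in J^S$, and we apply Jensen's inequality and Lemma 6.1:
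\begin{equation}\label{jensen}
\log\frac{I(a)}{a!!\,n^{-k}}\geq-K\theta k-(n-1)\E_\Omega T+\sum_{e\in S}a_e\,\E_\Omega\log|1+z_e|.
\end{equation}

\emph{Step 3: the term $T$.} Lemma 4.3 and Proposition 5.3 (1), (4) give
$$\E\|\rho_t\|^2\lesssim\frac{\theta^2k}n,\qquad\E\|Z-X\|_1\lesssim\frac{\theta k}n,\qquad\E\|\delta\|^2\lesssim\frac{\theta k}n.$$
We also have $\E\|u_S\|^2+\E\|X\|^2\lesssim k/n$. So the absolute values of $\langle u_S,\rho_1\rangle$, $\langle X,\rho_t\rangle$ and $\langle Z-X,u_t\rangle$ have expectation $\lesssim\theta k/n$. The two remaining terms, $\langle u_S,P_1\rangle$ and $\langle X,P_t\rangle$, are bounded by a fixed power of $n$, and their expectations are $O(\theta k/n)$ by Proposition 5.3 (3). Hence $(n-1)|\E_\Omega T|\lesssim\theta k$.

\emph{Step 4: the logarithms.} For any real $z\neq-1$ we have
\begin{equation}\label{log}
\log|1+z|\geq z-2z^2-\log(\theta^{-2})\,1_{|z|>1/2}-\log^+\frac{\theta^2}{|1+z|}.
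\end{equation}
Indeed, $\log(1+z)\geq z-2z^2$ for $|z|\leq1/2$, and $z-2z^2\leq0$ otherwise. We split $z_e=z_e'+z_e''$, with $z_e'=(P_1)_e/p_e$ and $z_e''=(\rho_1)_e/p_e$.

Proposition 5.3 (2) gives $|\E z_e'|\lesssim\theta$. For the higher moments, reweight the law of the single variable $y_e$ by $y_e^{-2}$. By Lemma 6.1 the normalizing constant is of order $1$, and the new law is symmetric, with bounded $16$-th moment. So Proposition 5.3 (4) applies to it, and gives $\E[y_e^{-2}(P_1)_e^4]\lesssim\theta^2\sigma_e^4$. By Cauchy-Schwarz, and by $y_e^{-2}\leq\theta^{-2/3}$, we deduce respectively
$$\E z_e'^2\lesssim\theta,\qquad\E z_e'^4\lesssim\theta^{4/3}.$$
As for the remainders, we have
$$\sum_{e\in S}a_e\E|z_e''|\leq\Big(\sum_{e\in S}a_e^2\,\E p_e^{-2}\Big)^{1/2}\big(\E\|\rho_1\|^2\big)^{1/2}\lesssim\theta k,$$
$$\sum_{e\in S}a_e\E z_e''^2\leq n\theta^{-2/3}\,\E\|\rho_1\|^2\lesssim\theta^{4/3}k.$$
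Now $1_{|z_e|>1/2}\lesssim z_e'^4+z_e''^2$ and $\theta^{4/3}\log(\theta^{-2})\lesssim\theta$, while $\sum a_ez_e'$ is bounded by a fixed power of $n$. It follows that the first three terms on the right of \eqref{log} contribute $O(\theta k)$ to \eqref{jensen}.

For the last term, we use
$$|1+z_e|=|v_e|/|p_e|\geq\theta^{1/3}|v_e|/\sigma_e.$$
Fix $u\in\Omega$ and all the coordinates of $y$ except $y_e$. For $y_e$ in the whole interval $[-\theta^{-1/3},\theta^{-1/3}]$, the lines of $X$ have length at most $\theta^{1/6}+\eta/2\leq\eta$. Also $|u_e|\leq1/4$. By Lemma 4.2, the function $y_e\mapsto v_e/\sigma_e$ has derivative at least $1/2$ on this interval. So $v_e/\sigma_e$ has conditional density $\lesssim\theta^{-1/2}$, and \eqref{small} gives
$$\E_\Omega\log^+\frac{\theta^2}{|1+z_e|}\lesssim\theta^{-1/2}\theta^{5/3}\leq\theta.$$
Thus the right side of \eqref{jensen} is at least $-K\theta k$.
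\end{proof}

\section{The normalization problem}

We can now assemble the bounds.

\begin{theorem}
There are absolute constants $K,c>0$ such that, for any $n$ and any even $a\in M_n(\mathbb N)$,
$$\left|\log\frac{I(a)}{\Gamma(a)}\right|\leq Kk\min\left(1,\frac\Delta n\right).$$
For any $a\in M_n(\mathbb N)$, even or not, the absolute moments satisfy
$$c^k\leq\prod_{ij}\left(\frac{a_{ij}}{n+R_i+C_j}\right)^{-a_{ij}/2}\int_{O_n}|u^a|\,du\leq K^k.$$
\end{theorem}

\begin{proof}
Let $a$ be even. From $n\leq n+R_i+C_j\leq n(1+2\theta)$ we get
\begin{equation}\label{gauss}
\exp(-2\theta k)\,a!!\,n^{-k}\leq\Gamma(a)\leq a!!\,n^{-k}.
\end{equation}
If $\theta\leq\min(\theta_0,\theta_1)$, the first assertion follows from Theorems 3.1 and 6.2. Otherwise $\min(1,\theta)$ is bounded below, and it follows from Theorems 3.3 and 4.4, together with \eqref{stirling}.

In the second assertion, the lower bound is Theorem 4.4. The upper bound follows from $\int|u^a|\leq I(2a)^{1/2}$, Theorem 3.3 and \eqref{stirling}.
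\end{proof}

One might hope to reduce the error by a better choice of $\Gamma$. The next result shows that at this order, $I(a)$ already depends on how the entries of $a$ are arranged.

\begin{theorem}
Fix $0<\tau\leq1$, let $m=m(n)$ be even with $m/n\to\tau$, and consider the matrices
$$a=\begin{pmatrix}m&m&0&0\\ m&m&0&0\\ 0&0&m&m\\ 0&0&m&m\end{pmatrix},\qquad
b=\begin{pmatrix}m&m&0&0\\ 0&m&m&0\\ 0&0&m&m\\ m&0&0&m\end{pmatrix}.$$
For $n$ large enough we have $\log(I(a)/I(b))\geq ck\Delta/n$, with $c>0$ independent of $\tau$. Hence any normalization depending only on $n$, on the line sums and on the multiset of entries has logarithmic error at least $ck\Delta/(2n)$ at one of these two matrices.
\end{theorem}

\begin{proof}
For $n\geq9$, the $4\times4$ corner $x$ of $u$ has a density proportional to $\det(1-xx^*)^{(n-9)/2}$ on the set $\|x\|_\infty<1$, see \cite[Chapter 7]{eat}. Let $S$ be the support of $a$ or of $b$. By Laplace's principle, $n^{-1}\log I$ tends to the supremum of
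$$\Phi(x)=\tau\sum_{e\in S}\log|x_e|+\frac12\log\det(1-xx^*).$$
Write $x=sy$, with $\|y\|^2=4$ and $0<s<1$, and put
$$\alpha(y)=-\sum_{e\in S}\log(\sqrt2\,|y_e|),\qquad\beta(y)=\|yy^*-1\|^2.$$
By the inequality of the means we have $\alpha\geq0$, with equality exactly when $y$ has entries $\pm1/\sqrt2$ on $S$ and $0$ elsewhere. The function $\log(1-\lambda)$ has second derivative at most $-1$ on $[0,1)$. By expanding it at $s^2$, which is the mean eigenvalue of $xx^*$, we obtain
$$\Phi(x)\leq g(s)-\tau\alpha(y)-\frac{s^4}4\beta(y),\qquad g(s)=8\tau\log\frac s{\sqrt2}+2\log(1-s^2),$$
with equality when $\beta=0$. The concave function $g$ is maximal at $s_0=\sqrt{2\tau/(1+2\tau)}$.

For $a$, two normalized $2\times2$ Hadamard blocks give $\alpha=\beta=0$. So $\sup\Phi=g(s_0)$.

For $b$, the supports of the first two rows share exactly one column, so $\alpha,\beta$ cannot both vanish. By compactness and lower semicontinuity we have $\alpha+\beta\geq c$. If $s\geq s_0/2$, then $s^2\geq\tau/6$, and so $\Phi\leq g(s_0)-c\tau^2$. If $s\leq s_0/2$, then
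$$\Phi\leq g(s_0/2)\leq g(s_0)-8\tau\log2+2\log(1+2\tau)\leq g(s_0)-\tau.$$
The two suprema therefore differ by at least $c\tau^2$. Since $k\Delta/n^2\to8\tau^2$, this proves the result.
\end{proof}

When some exponents are odd, Theorem 7.1 still bounds $|I(a)|$ from above. It is clear that $I(a)=0$ if some line sum is odd, and the converse was left open in \cite{owg}, \cite{bsc}. At fixed $n$ it is false.

\begin{proposition}
For $n\geq3$ and $r,s$ even, we have
$$I\begin{pmatrix}1&1&r\\ 1&1&s\end{pmatrix}=\frac{rs-n-1}{(n^2-1)(n+r+s)(n+r+s+2)}\,I\begin{pmatrix}r\\ s\end{pmatrix}.$$
In particular this integral vanishes for $n\equiv3\pmod4$, $r=2$, $s=(n+1)/2$.
\end{proposition}

\begin{proof}
Put $x=u_{13}$, $y=u_{23}$, and let $\alpha,\beta\in\mathbb R^{n-1}$ be the first two rows with their third entries removed. We average $u_{11}u_{21}u_{12}u_{22}$ over the group $O_{n-1}$ acting on the columns other than the third one. By Theorem 1.2 with $m=2$, the result is
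$$\frac{(n-1)\langle\alpha,\beta\rangle^2-|\alpha|^2|\beta|^2}{(n-2)(n^2-1)}=\frac{(n-2)x^2y^2-(1-x^2-y^2)}{(n-2)(n^2-1)}.$$
It remains to integrate this against $x^ry^s$, by using Proposition 1.3.
\end{proof}

\section{The modelling problem}

The Euler-Rodrigues formula realizes the entries of $SO_3$ as functions on a sphere, and \cite{bsc} asks for exact quadratic models of this kind in higher dimensions. Theorem 7.1 provides a model of a different type. It is approximate and it only concerns the even moments, but it covers all the entries, in every dimension.

\begin{definition}
On the unit sphere $S^{n^2-1}$ of $M_n(\mathbb R)$, with its uniform probability measure, we consider the variables
$$\xi_{ij}=x_{ij}\sqrt{\frac2{r_i+s_j}},\qquad r_i=\sum_lx_{il}^2,\qquad s_j=\sum_hx_{hj}^2.$$
\end{definition}

\begin{theorem}
For any $n$ and any even $a$ we have
$$\left|\log\frac{I(a)}{\E\xi^a}\right|\leq Kk\min\left(1,\frac\Delta n\right).$$
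Consequently, if $P$ is a polynomial of degree at most $d$ in the squares of the entries, with nonnegative coefficients, then for any $n$ and any integer $m\geq1$,
$$K^{-d}\|P(\xi)\|_{L^m}\leq\|P(u)\|_{L^m}\leq K^d\|P(\xi)\|_{L^m}.$$
\end{theorem}

\begin{proof}
Since $\xi$ is homogeneous of degree $0$, we may take $x$ to be a standard Gaussian matrix. Let $\E'$ be the expectation reweighted by $x^a/a!!$. Then
$$\E\xi^a=a!!\,\E'\prod_{ij}\Big(\frac{r_i+s_j}2\Big)^{-a_{ij}/2}.$$
Under $\E'$, the $r_i$ are independent chi-square variables with $n+R_i$ degrees of freedom, and the same holds for the $s_j$, with $n+C_j$. Jensen's inequality gives $\E\xi^a\geq\Gamma(a)$.

In the other direction, we have
$$\E'r_i^{-R_i/2}=\frac1{n(n+2)\ldots(n+R_i-2)}\leq n^{-R_i/2},$$
and likewise for $s_j$. From $(r_i+s_j)/2\geq\sqrt{r_is_j}$ and Cauchy-Schwarz we get
$$\E\xi^a\leq a!!\Big(\prod_i\E'r_i^{-R_i/2}\prod_j\E's_j^{-C_j/2}\Big)^{1/2}\leq a!!\,n^{-k}.$$
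By \eqref{gauss}, this is at most $\Gamma(a)\exp(2\theta k)$. Moreover, the lines of $\xi$ have squared length at most $2$. So the last display, applied to $a'$, gives together with Lemma 3.2 that $\E\xi^a\leq K^k\Gamma(a)$. Thus $\E\xi^a$ satisfies the same estimate as $I(a)$ in Theorem 7.1, and the first assertion follows.

For the second assertion, we apply the first one to each monomial of $P^m$. These monomials have nonnegative coefficients, and satisfy $k\leq dm$.
\end{proof}

\section{Concluding remarks}

We have not tried to optimize the constants. When $\Delta$ is large compared with $n$, the exact exponential rate of $I(a)$ involves arithmetic. Indeed, if all $n^2$ entries of $a$ are equal to an even number tending to infinity, then $I(a)^{1/k}$ tends to the maximum of $\prod|u_{ij}|^{2/n^2}$. This maximum equals $1/n$ precisely when there is a Hadamard matrix of order $n$. Theorem 7.1 gives it only up to a constant factor.

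Two questions seem more accessible. The first is whether the error in Theorem 7.1 can be replaced by the local quantity $\sum a_{ij}\min(1,(R_i+C_j)/n)$, which is smaller when only a few lines have large sums. The second concerns odd exponents. Proposition 7.3 rules out a two-sided estimate by a nonvanishing product, but one can still ask for a uniform upper bound reflecting the cancellation which these exponents produce.

\end{document}
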